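# Order-Optimal Tracking for Doubly Smoothed Time-Varying Multiuser Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Networked users with smooth convex costs and locally coupled convex constraints can track the saddle point of a doubly regularized Lagrangian as their problem changes. We determine the smallest worst-case primal and dual error floors, up to absolute constants, when each time step allows one communication round and one gradient evaluation of the current problem. We assume that the regularization does not exceed the smoothness constants, and that these constants and Euclidean bounds on the primal and dual drifts are known. A two-stage distributed algorithm converges linearly to both floors simultaneously. In particular, the known quadratic dependence on the condition number becomes at most linear. The matching lower bounds hold for randomized algorithms with unlimited memory and message size. They use high-dimensional problems with time-varying affine constraints on path networks.

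## I. INTRODUCTION

Consider $N$ users who face, at each discrete time $k\ge0$, the convex program

$$\min_{x}\ f^k(x):=\sum_i f_i^k(x_i)+c^k(x)\quad\text{s.t.}\quad d^k(x)\le0,\quad x\in X:=\prod_iX_i. \tag{1}$$

User $i$ controls $x_i$. The cost $c^k$ and the constraints $d^k=(d_1^k,\dots,d_m^k)$ couple neighboring users. Double smoothing replaces (1) by the saddle-point problem on $X\times\mathbb R^m_+$ for

$$\mathcal L^k(x,\lambda):=f^k(x)+\tfrac\nu2\|x\|^2+\lambda^\top d^k(x)-\tfrac\epsilon2\|\lambda\|^2,\qquad \nu,\epsilon>0. \tag{2}$$

We ask how closely the users can follow the saddle point $(x^k,\lambda^k)$ with one communication round and one gradient evaluation per time step.

Simonetto and Leus [1] analyzed the primal-dual gradient method of [2] in this setting. Suppose that $x^k$ and $\lambda^k$ move by at most $\delta_x$ and $\delta_\lambda$ per step. Let $\chi:=L_{\nu,\epsilon}/\min\{\nu,\epsilon\}$, where $L_{\nu,\epsilon}$ is a Lipschitz constant of $\nabla\mathcal L^k$. With the best stepsize, their Theorem 1 gives an error floor of order $\chi^2(\delta_x+\delta_\lambda)$. Related contraction arguments cover measurement feedback [3], nonconvex problems [4], variational inequalities [5] and continuous-time flows [6].

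For affine constraints, one can also eliminate $\lambda$ and run online gradient descent, whose floor is proportional to the condition number of the penalized cost [7]. Accelerated trackers [7], [8] evaluate the same function several times, which our budget excludes. The lower bound of [7] concerns centralized unconstrained problems, and involves neither $\delta_\lambda$ nor communication.

In this paper, we find the optimal order of the primal floor and of the dual floor under Assumptions 1–4 below. Theorem 1 attains both with a new algorithm that is tuned with the smoothness constants and the ratio of the drifts. Both floors are $O(\chi(\delta_x+\delta_\lambda))$, and they can be much smaller. Theorem 2 shows that no algorithm with the same budget does better, in the worst case over dimensions, networks and problems.

## II. ASSUMPTIONS AND PROBLEM FORMULATION

All vector norms are Euclidean, and matrix norms are spectral.

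*Assumption 1:* The functions in (1) are convex and continuously differentiable. The sets $X_i$ are nonempty, convex and compact.

The saddle point then exists and is unique, and $\lambda^k=[d^k(x^k)]_+/\epsilon$.

*Assumption 2:* There are $L\ge\nu$ and $M\ge\sqrt{\nu\epsilon}$ such that, on $X$ and for all $k$, the gradient of $f^k+(\lambda^k)^\top d^k$ is $L$-Lipschitz and the Jacobian of $d^k$ has norm at most $M$.

*Assumption 3:* The users are the vertices of a fixed undirected graph. Constraint $j$ depends only on a fixed set of pairwise adjacent users, its *participants*. The gradient $\nabla_{x_i}c^k$ depends only on user $i$ and its neighbors.

*Assumption 4:* For some $\delta_x,\delta_\lambda>0$ and all $k$, we have $\|x^{k+1}-x^k\|\le\delta_x$ and $\|\lambda^{k+1}-\lambda^k\|\le\delta_\lambda$.

These assumptions cover the setting of [1]. One may take $L=M=L_{\nu,\epsilon}$. Also, the bound $\delta_d$ imposed there on the change of each $d_j^k(x^k)$ gives $\delta_\lambda=\sqrt m\,\delta_d/\epsilon$, since $[\cdot]_+$ is nonexpansive.

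An algorithm is *admissible* if, at each time $k$, it proceeds in this order:

1. All users simultaneously exchange one message with each neighbor.
2. User $i$ outputs $v_i(k)$, and a designated participant of constraint $j$ outputs $\mu_j(k)$.
3. User $i$ queries one point of $X$. It learns there $f_i^k$ and $\nabla_{x_i}f^k$, together with $d_j^k$ and $\nabla_{x_i}d_j^k$ for the constraints in which it participates.

Memory, computation, message size and shared randomness are unrestricted. Old answers can be stored, but old functions cannot be queried. The method of [1] is admissible.

We state the results in terms of

$$\kappa:=\frac L\nu\ge1,\qquad\gamma:=\frac M{\sqrt{\nu\epsilon}}\ge1,\qquad a:=\sqrt\nu\,\delta_x,\qquad b:=\sqrt\epsilon\,\delta_\lambda,$$

and

$$\begin{aligned}
R&:=\kappa a+\gamma\sqrt{a\min\{b,\kappa a\}},\\
E_x&:=R+\sqrt{\gamma aR},\\
E_\lambda&:=R+b+\sqrt{\gamma bR}+\min\{(\kappa bR^2)^{1/3},\,\gamma R\}.
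\end{aligned}\tag{3}$$

We will show that the optimal floors have orders $E_x/\sqrt\nu$ and $E_\lambda/\sqrt\epsilon$.

Replacing $(x,\lambda,d^k)$ by $(\sqrt\nu x,\sqrt\epsilon\lambda,d^k/\sqrt\epsilon)$ turns the constants $(\nu,\epsilon,L,M,\delta_x,\delta_\lambda)$ into $(1,1,\kappa,\gamma,a,b)$. The algorithm and all proofs use these units. We write $\lesssim$ for inequality up to an absolute constant.

## III. TWO-STAGE DISTRIBUTED ALGORITHM

A query at $u\in X$ at time $k$ gives the constraint Jacobian $J$ and the linearization $\bar d(x):=d^k(u)+J(x-u)$. These define the *model*

$$\Phi(x,\lambda):=f^k(u)+\nabla f^k(u)^\top(x-u)+\tfrac\kappa2\|x-u\|^2+\tfrac12\|x\|^2+\lambda^\top\bar d(x)-\tfrac12\|\lambda\|^2 .$$

Let the weights $S,T$ satisfy

$$T\ge0,\qquad(S-\kappa)(T+1)\ge\gamma^2. \tag{4}$$

A *step* on the model maps $(v,\mu)\in X\times\mathbb R_+^m$ to $(v^+,\mu^+)$ by

$$\begin{aligned}
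\tilde\mu&=[T\mu+\bar d(v)]_+/(T+1),\\
v^+&=\mathrm P_X\big[\big((S-\kappa)v+\kappa u-\nabla f^k(u)-J^\top\tilde\mu\big)/(S+1)\big],\\
\mu^+&=[T\mu+\bar d(v^+)]_+/(T+1),
\end{aligned}\tag{5}$$

where $\mathrm P_X$ is the projection on $X$. A *fresh step* first builds a new model at $u=v$.

Iteration (5) is the predictor-corrector scheme of Chen and Teboulle [9], applied to the model. Two further ideas come from Zhang and Lan [10]: requiring smoothness only at the optimal multiplier, and reusing a linearization for several inner steps. The varying weights in (I.b) below follow accelerated primal-dual methods [11]. What is specific to tracking is the choice of weights from the drifts and the division into two stages. The first stage estimates the slower of the two variables, and the second uses that estimate to follow the faster one.

---

**Algorithm 1** Two-stage double smoothing

Each stage keeps its own variables, initialized anywhere in $X\times\mathbb R^m_+$. Stage I acts at even times and Stage II at odd times. The outputs are the latest completed values.

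*Stage I.*

- **(I.a)** If $b\le\kappa a$, take a fresh step with $S=R/a$ and $T=R/b$. This stage provides the output $\mu(k)$ if $b\le a$, and the output $v(k)$ otherwise.
- **(I.b)** If $b>\kappa a$, keep a point $u\in X$ as the output $v(k)$, and work in blocks of $\tau=\lceil2\gamma/\sqrt\kappa\rceil$ turns. At the first turn, build a model at $u$ and set $(v_0,\mu_0)=(u,0)$. At turn $t=1,\dots,\tau$, obtain $(v_t,\mu_t)$ by a step on this model with $S=\kappa+2\gamma^2/t$ and $T=(t-1)/2$. With $W=\tau(\tau+1)/2$, end the block by replacing $u$ with
$$u^+=\frac{2\gamma^2v_\tau+(\kappa+1)\sum_{t=1}^\tau t\,v_t}{2\gamma^2+(\kappa+1)W}.$$

*Stage II* provides the other output. At time $k$:

- **(II.a)** If $b\le a$, take a fresh step with $S=2\kappa+\sqrt{\gamma R/a}$ and $T=2\gamma^2/S$. Then replace $\mu^+$ by $(1-h)\mu^++h\mu(k)$, where $h=1/(S+1)$.
- **(II.b)** If $b>a$ and $(\kappa bR^2)^{1/3}\le\gamma R$, take a fresh step with $T=\sqrt{\gamma R/b}+(\kappa R^2/b^2)^{1/3}$ and $S=\kappa+\gamma^2/T$. Then replace $v^+$ by $(1-h)v^++hv(k)$, where $h=1/(T+1)$.
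- **(II.c)** Otherwise, set the dual estimate to $[d^k(v(k))]_+$.

---

All these weights satisfy (4), and they depend only on $\kappa$, $\gamma$ and $b/a$.

To see that the algorithm is admissible, let each user keep copies of its neighbors' primal blocks and of the multipliers of its own constraints. At the start of a step, the participants know $\bar d_j(v)$, either from the query (when $v=u$) or from the preceding step. User $i$ can therefore compute $v_i^+$. In the next exchange it sends $v_i^+$ and the scalars $\nabla_{x_i}d_j^k(u)^\top(v_i^+-u_i)$. The participants then form $\bar d_j(v^+)$ and $\mu_j^+$. All averages are computed on the local copies.

## IV. PROPERTIES OF THE PROPOSED ALGORITHM

The analysis rests on one inequality. It needs no bound on the multiplier iterates.

*Proposition 1:* Under Assumptions 1 and 2 and condition (4), a step on a model built at $u$ at time $k$ satisfies

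$$\begin{aligned}&(S+1)\|v^+-x^k\|^2+(T+1)\|\mu^+-\lambda^k\|^2\\&\qquad\le(S-\kappa)\|v-x^k\|^2+\kappa\|u-x^k\|^2+T\|\mu-\lambda^k\|^2.\end{aligned} \tag{6}$$

*Proof:* Put $\sigma=S-\kappa$. The point $v^+$ minimizes $\Phi(\cdot,\tilde\mu)+\frac\sigma2\|\cdot-v\|^2$ over $X$. The points $\mu^+$ and $\tilde\mu$ maximize $\Phi(y,\cdot)-\frac T2\|\cdot-\mu\|^2$ over $\mathbb R_+^m$ for $y=v^+$ and $y=v$, respectively. Strong convexity and concavity give

$$\begin{aligned}
\Phi(v^+,\tilde\mu)+\tfrac\sigma2\|v^+-v\|^2+\tfrac{S+1}2\|v^+-x^k\|^2&\le\Phi(x^k,\tilde\mu)+\tfrac\sigma2\|v-x^k\|^2,\\
\Phi(v^+,\lambda^k)-\tfrac T2\|\lambda^k-\mu\|^2+\tfrac{T+1}2\|\mu^+-\lambda^k\|^2&\le\Phi(v^+,\mu^+)-\tfrac T2\|\mu^+-\mu\|^2,\\
\Phi(v,\mu^+)-\tfrac T2\|\mu^+-\mu\|^2+\tfrac{T+1}2\|\mu^+-\tilde\mu\|^2&\le\Phi(v,\tilde\mu).
\end{aligned}$$

By $\|J\|\le\gamma$ and (4),

$$\begin{aligned}\Phi(v^+,\mu^+)-\Phi(v,\mu^+)-\Phi(v^+,\tilde\mu)+\Phi(v,\tilde\mu)&=(\mu^+-\tilde\mu)^\top J(v^+-v)\\&\le\tfrac{T+1}2\|\mu^+-\tilde\mu\|^2+\tfrac\sigma2\|v^+-v\|^2.\end{aligned}$$

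Adding the four inequalities bounds the left side of (6) by

$$\sigma\|v-x^k\|^2+T\|\mu-\lambda^k\|^2+2\big(\Phi(x^k,\tilde\mu)-\Phi(v^+,\lambda^k)\big).$$

Finally, convexity with $\tilde\mu\ge0$, the saddle-point property and Assumption 2 give, in this order,

$$\Phi(x^k,\tilde\mu)-\tfrac\kappa2\|u-x^k\|^2\le\mathcal L^k(x^k,\tilde\mu)\le\mathcal L^k(v^+,\lambda^k)\le\Phi(v^+,\lambda^k).\qquad\blacksquare$$

**Theorem 1:** Under Assumptions 1–4, the outputs of Algorithm 1 satisfy, in the original units and for all $k\geq 0$,

$$\|v(k)-x^k\|\le C\frac{E_x}{\sqrt\nu}+C_0r^k,\qquad\|\mu(k)-\lambda^k\|\le C\frac{E_\lambda}{\sqrt\epsilon}+C_0r^k.$$

Here $C$ is an absolute constant, $r<1$ depends only on $\kappa,\gamma,b/a$, and $C_0$ depends on the parameters and the initial errors.

*Proof:* Write $e\preceq E$ if the sequence $e$ is at most an absolute multiple of $E$ plus a geometrically decaying term. Between two turns of a stage, the optimizers move by at most $2a$ and $2b$. Since $a\le R\le E_x$ and $b\le E_\lambda$, it suffices to bound each output at the turns of its stage.

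For a stage taking fresh steps, let

$$V=S\|v-x^k\|^2+T\|\mu-\lambda^k\|^2$$

at the start of its turn at time $k$, and let $V_+$ be the same quantity at its next turn. The right side of (6) then equals $V$.

We first show that the Stage I output has error $\hat e\preceq R$ at all times.

*Case (I.a).* Here $S,T\ge1$. Young's inequality gives

$$(S+\tfrac12)\|v^+-x^{k+2}\|^2\le(S+1)\|v^+-x^k\|^2+(S+\tfrac12)(2S+2)\,4a^2,$$

and the last term is at most $24S^2a^2=24R^2$. The same holds for the dual variable, with $T$ and $b$. Hence (6) implies

$$\Big(1+\frac1{2\max\{S,T\}}\Big)V_+\le V+48R^2,$$

so $V\preceq\max\{S,T\}R^2$. The output is the variable with the larger weight, and its optimizer has drift $\min\{a,b\}\le R$. Thus $\hat e\preceq R$.

*Case (I.b).* Let a block start at time $k$. Multiply (6) for turn $t$ by $t$:

$$\begin{aligned}&(2\gamma^2+(\kappa+1)t)\|v_t-x^k\|^2+\tfrac{t(t+1)}2\|\mu_t-\lambda^k\|^2\\&\qquad\le2\gamma^2\|v_{t-1}-x^k\|^2+\kappa t\|u-x^k\|^2+\tfrac{t(t-1)}2\|\mu_{t-1}-\lambda^k\|^2.\end{aligned}$$

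Sum over $t$. The dual terms telescope and leave no initial dual error. Jensen's inequality and $2\gamma^2\le\kappa W$ yield

$$\|u^+-x^k\|^2\le\frac{2\gamma^2+\kappa W}{2\gamma^2+(\kappa+1)W}\|u-x^k\|^2\le\frac{2\kappa}{2\kappa+1}\|u-x^k\|^2.$$

Each block therefore multiplies the error by at most $1-1/(6\kappa)$, while $x^k$ moves by at most $2\tau a$. Thus $\hat e\preceq\kappa\tau a\le2R$.

We now turn to Stage II. Put $U=T$ in (II.a) and $U=S$ in (II.b). Let $V'$ be the weighted squared error after the step and the averaging, still measured from $(x^k,\lambda^k)$. Inequality (6), convexity and the choice of $h$ give $V'\le(1-h)V+hU\hat e^2$. Young's inequality gives $V_+\le(1+h/2)V'+12(Sa^2+Tb^2)/h$. Consequently

$$V_+\le(1-h/2)V+2hU\hat e^2+12(Sa^2+Tb^2)/h,$$

and so

$$\sqrt V\preceq\sqrt U\,R+(\sqrt S\,a+\sqrt T\,b)/h. \tag{7}$$

*Case (II.a).* Divide (7) by $\sqrt S$, and use $ST=2\gamma^2$ and $1/h\le2S$. The primal error is $\preceq\gamma R/S+Sa+\gamma b$. Here $\gamma R/S\le\sqrt{\gamma aR}$, $Sa\le2R+\sqrt{\gamma aR}$, and $\gamma b\le\gamma\sqrt{ab}\le R$. The primal error is thus $\preceq E_x$.

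*Case (II.b).* Since $b>a$, both $\gamma a$ and $\kappa a$ are at most $R$. Therefore

$$a/h\le a+\sqrt{\gamma aR}+(\kappa aR^2)^{1/3}\le3R.$$

Dividing (7) by $\sqrt T$ shows that the dual error is

$$\preceq R\sqrt{\kappa/T}+\gamma R/T+(T+1)b\le b+2\sqrt{\gamma bR}+2(\kappa bR^2)^{1/3}\le2E_\lambda.$$

*Case (II.c).* Since $\lambda^k=[d^k(x^k)]_+$, the dual error is at most $\gamma\hat e+2b\preceq\gamma R+b\le E_\lambda$.

All contraction factors above depend only on $\kappa,\gamma,b/a$. ∎

*Remark 1:* Take $L=M=L_{\nu,\epsilon}$, and put $\delta=\max\{\delta_x,\delta_\lambda\}$. Each of $\kappa a$, $\gamma a$ and $\gamma b$ is at most $\chi\delta\sqrt{\min\{\nu,\epsilon\}}$, and $b\le\kappa b\le\chi\delta\sqrt\epsilon$. By (3), both floors in Theorem 1 are $O(\chi\delta)$. The bound of [1] is at least $\chi^2\delta$ for every stepsize.

*Remark 2:* If $b/a$ is unknown, one can take a fresh step at every time with $S=T=\kappa+\gamma$. By (6), the error $e(k)=(\nu\|v(k)-x^k\|^2+\epsilon\|\mu(k)-\lambda^k\|^2)^{1/2}$ then obeys

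$$e(k+1)\le\Big(1-\frac1{\kappa+\gamma+1}\Big)^{1/2}e(k)+\sqrt{a^2+b^2}.$$

This has the form of Theorem 1 in [1], whose best factor is $(1-\chi^{-2})^{1/2}$.

## V. OPTIMALITY OF THE ERROR FLOORS

We use a path network to delay information, as in [12], and a cost with a flat region to hide random directions, as in [13]. The new task is to keep part of the saddle point hidden indefinitely while respecting both drift bounds. We first reduce this task to a scalar construction.

### A. Plans

Number the users of a finite path $0,1,2,\dots$. A *plan* has countably many colored *nodes*. A primal node is owned by one user. A dual node is owned by one user or by two adjacent users. For every integer $k$ up to a final time $k_0$, including negative $k$, the plan specifies:

- nonnegative *values* $\xi(k)$ on the primal nodes and $\eta(k)$ on the dual nodes, with norms bounded in $k$;
- a vector $g(k)$ supported on the primal nodes of user 0;
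- a matrix $B(k)$, where $B_{jp}\neq0$ only if the dual node $j$ and the primal node $p$ share their color and an owner.

Each of these has finitely many nonzero entries. The *residuals* are

$$\alpha:=-(\xi+B^\top\eta+g),\qquad\beta:=\eta-B\xi.$$

A color is *exposed* at user $i$ at time $k$ if $i$ owns a node of that color with nonzero residual. It is *hidden* from user $l$ at time $k'$ if all its exposures $(i,k)$ satisfy $k'<k+\max\{1,|i-l|\}$.

The plan is *valid* if, at every time, $\|B\|<\gamma$, the colors in the support of $g$ are hidden from user 0, and

$$g=0\quad\text{or}\quad\|g\|^2<\kappa\,g^\top\xi. \tag{8}$$

Its *speeds* $\Delta_x$ and $\Delta_\lambda$ are the suprema of $\|\xi(k+1)-\xi(k)\|$ and $\|\eta(k+1)-\eta(k)\|$. Let $H_x$ and $H_\lambda$ be the norms of $\xi(k_0)$ and $\eta(k_0)$, restricted to the nodes whose color is hidden from all their owners at time $k_0$.

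*Proposition 2:* Let a valid plan and $\rho>0$ satisfy $\rho\Delta_x\le a/2$ and $\rho\Delta_\lambda\le b/2$. There are sets $X_i$ and participant sets on its path with the following property. For every admissible algorithm, some problem satisfying Assumptions 1–4 has, almost surely,

$$\limsup_k\|v(k)-x^k\|\ge\rho H_x/2,\qquad\limsup_k\|\mu(k)-\lambda^k\|\ge\rho H_\lambda/2.$$

This problem has $c^k=0$ and affine constraints that satisfy Slater's condition.

*Proof:* *A finite episode.* Keep the times $k_0-K_0\le k\le k_0$, and multiply $\xi,\eta,g$ by $\rho(1-(k_0-k)/K_0)$. Append $K_0$ steps in which $B=0$, $g=0$, and the values decrease linearly to zero. For large $K_0$, the increments are at most $a$ and $b$. By homogeneity, no exposure is added up to time $k_0$, and validity is preserved. Keep only the finitely many nodes that are used.

*The problem.* Give each color an independent uniform index in $\{1,\dots,D\}$, and let $\omega(p)$ be the index of the color of node $p$. Replace each primal node by $D$ variables of its owner, and each dual node by $D$ constraints whose participants are its owners. For a vector $z$ on the nodes, let $z^\omega$ have the blocks $z_p\mathbf e_{\omega(p)}$, where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis. This map preserves inner products. It also carries the actions of $B$ and $B^\top$ to those of $B\otimes I$ and $B^\top\otimes I$, since $B$ links only equal colors.

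Let the $X_i$ be balls about the origin, with a radius $\varrho$ that is independent of $D$ and exceeds every $\|\xi(k)\|$. Define

$$d^k(x)=(B\otimes I)x+\beta^\omega,\qquad f^k(x)=(\alpha^\omega)^\top x+\phi^k(x_0).$$

Here $\phi^k=0$ if $g=0$, and otherwise

$$\phi^k(x_0)=\frac\kappa{2\|g\|^2}\big[(g^\omega)^\top x-t_k\big]_+^2,\qquad t_k=g^\top\xi-\|g\|^2/\kappa>0.$$

The function $\phi^k$ is convex, has a $\kappa$-Lipschitz gradient, and has gradient $g^\omega$ at $\xi^\omega$. By the definition of the residuals, both partial gradients of $\mathcal L^k$ vanish at $(\xi^\omega,\eta^\omega)$. This is therefore the saddle point, and Assumptions 1–4 hold.

To obtain Slater's condition, give each user an additional scalar $y_i\in[0,Y]$ with cost $y_i$. Subtract $\varsigma y_i$ from each constraint, for one of its participants $i$. For small $\varsigma>0$, the Jacobian norm stays below $\gamma$ and the saddle point is unchanged, with $y=0$. For large $Y$, the point $x=0$, $y=Y\mathbf 1$ is strictly feasible. These additions can be chosen independently of the indices, so they play no role below.

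*What the users know.* Fix the algorithm's random seed and the history before the episode. Consider a reference run in which the queries are answered with $\phi^k$ replaced by zero. (Extend the algorithm arbitrarily to histories on which it is undefined.) An answer to user $i$ then depends only on its query and on the indices of the colors currently exposed at $i$. By induction on time, the output and query of a user are functions of the indices of the colors that are not hidden from it.

In particular, the reference query $x$ of user 0 is independent of the indices that occur in $g^\omega$. Hence

$$\mathbb E\,|(g^\omega)^\top x|\le\|g\|_1\varrho/\sqrt D.$$

Apply Markov's inequality and a union bound over the episode. With probability tending to one as $D\to\infty$, every such query with $g\ne0$ satisfies $(g^\omega)^\top x\le t_k$. On this event the true run equals the reference run.

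Now take a node counted in $H_x$ or $H_\lambda$, with value $z>0$ at time $k_0$. The reference output for its block is independent of its index. The $D$ balls of radius $z/2$ about $z\mathbf e_1,\dots,z\mathbf e_D$ are disjoint. So the error in this block is at least $z/2$ with probability at least $1-1/D$. Fix $D$ large and take another union bound. With probability at least $1/2$, the true errors at time $k_0$ are at least $\rho H_x/2$ and $\rho H_\lambda/2$.

*Repetition.* Concatenate episodes with independent indices. Each has these errors with conditional probability at least $1/2$, so almost surely infinitely many do. By Fubini's theorem, some fixed sequence of indices has this property for almost every seed. ∎

### B. Keeping a color hidden

We assemble plans from three kinds of *gadgets*. Each gadget has its own color, so $B$ is block diagonal. Each has one primal node at user 0, its *head*. We denote the head's value by $P$, and put $\pi:=g_{\rm head}P$.

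- A *point* consists of the head alone.
- A *cell* has $P=1$, a dual node of value $Q$ at user 0, and matrix entry $Q$. Its residuals vanish if $\pi=-(1+Q^2)$.
- A *wire* of length $\ell$ with amplitudes $P,Q>0$ has nodes $s=0,\dots,2\ell$. Node $2i$ is primal and owned by user $i$. Node $2i-1$ is dual and owned by users $i-1$ and $i$. The values are $z_0=P$ and, for $i\ge1$, $z_{2i}=P/\sqrt\ell$ and $z_{2i-1}=Q/\sqrt\ell$.

For a wire, put $F_s=\pi+\sum_{t=0}^sz_t^2$, with $F_{-1}=\pi$. Link nodes $s$ and $s+1$ by the matrix entry $(-1)^{s+1}F_s/(z_sz_{s+1})$. For $s<2\ell$, the residual of node $s$ is

$$\pm(z_s^2+F_{s-1}-F_s)/z_s=0.$$

The residual of the last node is $-(\pi+2P^2+Q^2)/z_{2\ell}$. So a wire can be exposed only at user $\ell$. Each row and column of its matrix has at most two nonzero entries, which gives

$$\|B_{\rm wire}\|\le2\ell\,\frac{|\pi|+2P^2+Q^2}{PQ}. \tag{9}$$

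A gadget can also be *off*, meaning that its entries of $B$ and $g$ are set to zero. It may then be exposed at any of its nodes. Gadgets whose values are all zero are off and unexposed.

We call the following gadgets *dormant*: a point with $\pi=-P^2$, a cell with $Q=1/2$ and $\pi=-5/4$, and a wire with $P=Q$ and $\pi=-3P^2$. A dormant gadget is unexposed and has $|g_{\rm head}|\le3P$.

A gadget *drives* if $\pi=200$ and $\kappa P^2\ge400$. Suppose that one gadget drives, that all others with $\pi\ne0$ are dormant, and that the dormant ones have $\sum P^2\le7$. Then (8) holds, because

$$\|g\|^2\le100\kappa+63<179\kappa\le\kappa\,g^\top\xi. \tag{10}$$

A *load* is a finite family of dormant gadgets with constant values, $\sum P^2\le2$, and matrix norms below $\gamma$.

*Proposition 3:* Any load can be completed by further gadgets so that the validity conditions hold at all integer times, with speeds $\Delta_x\lesssim a/R$ and $\Delta_\lambda\lesssim b/R$.

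*Proof:* Let $\Lambda(t)=[1-|t|]_+$, $b'=\min\{b,\kappa a/1600\}$ and $R'=\gamma\sqrt{ab'}$. Then $R\le\kappa a+40R'$.

*Case $R'\le1100\kappa a$.* Here $R\lesssim\kappa a$. Put $K=\lceil\kappa/400\rceil$. For each $j\in\mathbb Z$, add a point with value $(20/\sqrt\kappa)\Lambda((k-j)/K)$. It is dormant for $k<j$, drives at $k=j$, and is off afterwards. It is first exposed at time $j$, so it is still hidden while it drives.

The dormant added points have $\sum P^2\le400(K-1)/\kappa\le1$, so (10) applies. In each step, $2K$ points change by $20/(K\sqrt\kappa)$ each. Hence $\Delta_x\lesssim1/\kappa\lesssim a/R$ and $\Delta_\lambda=0$.

*Case $R'>1100\kappa a$.* Here $R\lesssim R'$. Put $\theta=(\min\{a,b'\}/\max\{a,b'\})^{1/2}$. Then

$$\frac\theta\gamma=\frac{\min\{a,b'\}}{R'},\qquad\frac1{\gamma\theta}=\frac{\max\{a,b'\}}{R'}<\frac1{1100}. \tag{11}$$

Let $\tau=\lfloor\gamma\theta/1100\rfloor\ge1$ and $K=\lceil4/\theta^2\rceil$. For $j\in\mathbb Z$, define

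$$p_j(k)=\theta\,\Lambda\Big(\frac{k-j\tau}{K\tau}\Big),\qquad q_j(k)=p_j(k)+40\,\Lambda\Big(\frac{k-(j+2)\tau}{2\tau}\Big).$$

Add a wire of length $2\tau$ with $(P,Q)=(p_j,q_j)$ if $a\le b'$, and $(P,Q)=(q_j,p_j)$ otherwise. Its schedule is:

| Time | State of wire $j$ |
|---|---|
| $k<j\tau$ | dormant |
| $j\tau\le k<(j+1)\tau$ | on, with $\pi=0$ |
| $(j+1)\tau\le k<(j+2)\tau$ | driving |
| $k\ge(j+2)\tau$ | off |

In the two middle phases, $p_j\ge\theta/2$ and $q_j\le41$. In the driving phase, also $q_j\ge20$. This gives $\kappa P^2\ge400$, since $\kappa\theta^2\ge1600$ when $a\le b'$.

Until it is switched off, wire $j$ is exposed only at user $2\tau$, and only from time $j\tau$ on. It is thus hidden from user 0 for all $k<(j+2)\tau$. At most $K$ added wires are dormant with nonzero values, and they have $\sum P^2\le K\theta^2\le5$. So (10) applies.

By (9), a dormant added wire has norm at most $24\tau<\gamma$. In the middle phases the norm is at most

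$$4\tau(20/\theta+246/\theta)=1064\,\tau/\theta<\gamma.$$

Finally, in one step the vector $(p_j)_j$ changes by at most $\sqrt{2K}\,\theta/(K\tau)\le\theta^2/\tau\lesssim\theta/\gamma$. The vector $(q_j)_j$ changes by at most $41/\tau\lesssim1/(\gamma\theta)$. The primal and dual values of a wire are $P$ and $Q$ times fixed vectors of norms $\sqrt2$ and $1$. The speed bounds now follow from (11). ∎

### C. The lower bound

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Fix positive $\nu,\epsilon,\delta_x,\delta_\lambda$, and fix $L\ge\nu$ and $M\ge\sqrt{\nu\epsilon}$. For each of the two bounds

$$\limsup_k\|v(k)-x^k\|\ge c\frac{E_x}{\sqrt\nu},\qquad\limsup_k\|\mu(k)-\lambda^k\|\ge c\frac{E_\lambda}{\sqrt\epsilon},$$

there are a finite path network, finite-dimensional sets $X_i$ and participant sets such that every admissible algorithm obeys that bound almost surely on some problem satisfying Assumptions 1–4. The problem can be taken with $c^k=0$ and with affine constraints that satisfy Slater's condition.

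*Proof:* We give three constructions. Each holds a load for all $k<0$ by Proposition 3. From time 0 on, the gadgets added by that proposition are off and their values are frozen. All the resulting plans have speeds $\lesssim a/R$ and $\lesssim b/R$, so Proposition 2 applies with $\rho\gtrsim R$. It suffices to obtain each term of $E_x$ and $E_\lambda$ separately, and then choose the plan for the largest term.

*(i) The terms $R$ and $b$.* The load is one cell. At $k_0=0$ it is off, with $Q=1/2+b/R$. It has not been exposed earlier, so $H_x\ge1$ and $H_\lambda\ge1/2+b/R$.

*(ii) The terms $\sqrt{\gamma aR}$ and $\sqrt{\gamma bR}$.* Let $\sigma=a/R\le1$ for the primal bound, and $\sigma=b/R$ for the dual bound. We need a hidden norm $\gtrsim\sqrt{\gamma\sigma}$. Put $n=\lfloor\sqrt{\gamma/\sigma}/40\rfloor$. If $\gamma\sigma\le1$ or $n=0$, then $\sqrt{\gamma\sigma}\le\max\{1,40\sigma\}$ and (i) suffices. Otherwise $1\le n\le\gamma/40$.

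The load is a wire of length $3n$ with $P=Q=1$. Its norm is at most $36n<\gamma$. For $0\le k\le k_0=n$, keep it on with $\pi=0$. Set $P=1+k\sigma$ for the primal bound, or $Q=1+k\sigma$ for the dual bound, and leave the other amplitude at 1. Then $g=0$, and (9) bounds the norm by $18n(1+n\sigma)<\gamma$.

At time $n$, the wire is hidden from all users $l<2n$. These include all owners of the head and of the first $n$ dual nodes. The relevant hidden norm is therefore at least $n\sigma/\sqrt3\gtrsim\sqrt{\gamma\sigma}$.

*(iii) The last term of $E_\lambda$.* Let $\sigma=b/R$. We need $H_\lambda\gtrsim\min\{(\kappa\sigma)^{1/3},\gamma\}$. Put $n=\lfloor(\kappa/\sigma^2)^{1/3}/40\rfloor$. If $\kappa\sigma\le1$ or $n=0$, then $(\kappa\sigma)^{1/3}\le\max\{1,40\sigma\}$ and (i) suffices. Otherwise $1\le n\le\kappa/40$.

The load consists of one cell and $n$ points of value $n^{-1/2}$, numbered $0,\dots,n-1$. For $0\le k\le k_0=n$, give the cell the value $Q=\min\{1/2+k\sigma,\gamma/2\}$, and put $w=1+Q^2$. At times $0\le k<n$, the cell has $\pi=-w$ and is unexposed. Point $k$ has $\pi=3w$, later points are dormant, and earlier points are off. All colors in the support of $g$ are hidden, and

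$$\|g\|^2\le9nw^2+w^2+1\le11nw^2,\qquad g^\top\xi\ge2w-1\ge w.$$

Condition (8) follows from

$$11nw\le22n+22n^3\sigma^2\le22\kappa(40^{-1}+40^{-3})<\kappa.$$

At time $n$ all gadgets are off. The cell is still hidden, so

$$H_\lambda\ge\min\{n\sigma,\gamma/2\}\gtrsim\min\{(\kappa\sigma)^{1/3},\gamma\}.\qquad\blacksquare$$

*Remark 3:* The network size and the dimensions in Theorem 2 depend on the parameters, and the constraint matrices change with time. Optimality refers to the Euclidean drift $\delta_\lambda$, which is the quantity used in the proof of [1]. We do not claim that the conversion $\delta_\lambda=\sqrt m\,\delta_d/\epsilon$ is sharp.

## VI. ANALYTICAL CASE STUDY

Small regularization is needed for (2) to approximate (1), so we examine this regime. Let $L=M=1$, $\nu=\epsilon\le1$, $\delta_x=\delta$ and $\delta_\lambda=\epsilon^{-s}\delta$, with $0\le s\le1$. The case $s=1$ corresponds to $\sqrt m\,\delta_d=\delta_x$ in [1]. Here $\kappa=\gamma=1/\epsilon$, and $R$ has order $\epsilon^{-1-s/2}a$. The floors, in units of $\delta$, have the following orders.

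| Guarantee | General $s$ | $s=1$ |
|---|---|---|
| Primal-dual bound of [1] | $\epsilon^{-2-s}$ | $\epsilon^{-3}$ |
| Primal bound of online gradient descent [7] on the penalized cost (affine constraints) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Optimal primal floor (Theorems 1 and 2) | $\epsilon^{-1-s/2}$ | $\epsilon^{-3/2}$ |
| Optimal dual floor (Theorems 1 and 2) | $\epsilon^{-1-3s/4}$ | $\epsilon^{-7/4}$ |

For $s>0$, the two optimal floors have different orders, which a single bound on the stacked error cannot show.

Two questions are left for future work: whether (3) can be attained without knowing the ratio of the drifts, and how much the floors improve when the constraint matrix is constant in time.
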